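# Sharp Regret Thresholds for the Stability of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karapetyan et al. showed that a linear time-varying state feedback with linear regret is asymptotically stabilizing, provided that the closed-loop matrices are invertible and their products behave regularly. We determine how much regret can be tolerated. We consider linear systems with bounded adversarial disturbances in all state directions, stage costs with quadratic upper and lower bounds, and a benchmark whose cost grows at most linearly. For linear, and more generally positively homogeneous, time-varying state feedback, neither invertibility nor regularity is needed. Asymptotic stability follows as soon as the normalized worst-case regret is asymptotically at most $\kappa T^3$ with $\kappa<4/27$, and this implication fails at $\kappa=4/27$. We also find the optimal decay rate for every regret exponent between one and three. For linear feedback with bounded gains, linear regret is equivalent to a time-averaged form of bounded input bounded state stability. Finally, for time-invariant systems with $n$ states and arbitrary locally bounded stationary feedback, regret $o(T^{1+2/n})$ for all bounds on the initial state and disturbance implies bounded input bounded state stability. This exponent is also optimal.

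## 1. Introduction

A controller acting against unknown disturbances can be judged by its cost or by the long-run behavior of the state. Online control takes the first view and bounds the regret, the cost paid over $T$ steps in excess of a benchmark chosen in hindsight (Agarwal et al., 2019; Gradu et al., 2020). Classical control takes the second and asks for stability. It is useful to know which regret guarantees already certify stability.

Nonhoff and Müller (2022) relate bounded regret to asymptotic stability for nonlinear systems without disturbances. Karapetyan et al. (2024) establish both properties for particular adaptive controllers, and Gibson and Acharya (2025) compare the two styles of analysis. On the negative side, sublinear regret need not bound the number of mistakes of a controller (Ho et al., 2021), and slowly growing regret is compatible with unbounded peaks in adaptive control (Ho, 2026).

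The closest work is that of Karapetyan et al. (2022), on linear time-varying (LTV) systems with adversarial disturbances. Their Theorem 3.3 states that linear regret of a linear state feedback implies asymptotic stability. It assumes that the closed-loop matrices are invertible, and that the norm of the state transition matrix either has a limit or has finite positive lower and upper limits. It gives no rate. Their Theorem 3.2 derives linear regret from bounded input bounded state (BIBS) stability and a summability condition. The two directions meet only for linear feedback in the linear time-invariant (LTI) case.

Inferring stability from the response to bounded inputs is an old theme (Perron, 1930; Coppel, 1965; Massera and Schäffer, 1966). In Perron's theorem the response is assumed to be bounded. A regret bound controls only a growing sum of squares, and it allows unbounded states.

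Under the assumptions on costs and benchmark in Section 2, we prove the following.

**(a)** For LTV systems and linear policies with bounded gains, linear regret holds if and only if the closed loop is BIBS stable in the mean (Theorem 3.2).

**(b)** For LTV systems and positively homogeneous policies, normalized regret asymptotically at most $\kappa T^3$ guarantees asymptotic stability exactly when $\kappa<4/27$. Linear regret gives exponential decay from each initial time. Regret of order $T^\alpha$ with $1<\alpha<3$ gives decay like $\exp(-ct^{(3-\alpha)/2})$. The rate constants we obtain are optimal (Theorems 3.3 and 3.4).

**(c)** For LTI systems and locally bounded stationary policies, possibly nonlinear or discontinuous, BIBS stability is equivalent both to linear regret and to regret $o(T^{1+2/n})$, each required for all bounds on the initial state and disturbance. The exponent is optimal in every dimension (Theorems 3.6 and 3.7).

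Point (b) is our main result. Its qualitative part extends to dynamic linear policies and semidefinite costs under stabilizability and detectability conditions (Corollary 3.5).

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathbb N=\{0,1,\dots\}$. Logarithms are natural, with $\log0=-\infty$.

## 2. Problem Setup

### 2.1 Preliminaries

The system is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t\in\mathbb N, \tag{1}$$
with $x_t,w_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Given $X,W>0$, the data $(x_0,\boldsymbol w)$ are *admissible* if $\|x_0\|\le X$ and $\|w_t\|\le W$ for all $t$. For a fixed sequence of stage costs, let
$$J_T(x_0,\boldsymbol u;\boldsymbol w)=\sum_{t=0}^Tc_t(x_t,u_t).$$

**Benchmark Controller:** The benchmark knows the disturbances in advance and pays $J_T^\star(x_0;\boldsymbol w)=\inf_{\boldsymbol u}J_T(x_0,\boldsymbol u;\boldsymbol w)$.

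**Policies:** A policy is a state feedback $u_t=\mu_t(x_t)$. The maps $\mu_t$ do not depend on the data or on the horizon. Each is bounded on bounded sets, with no uniformity in $t$. The policy is *linear* if $\mu_t(x)=-K_tx$. It is *homogeneous* if $\mu_t(\lambda x)=\lambda\mu_t(x)$ for all $\lambda\ge0$. Homogeneous policies include the linear ones and those that switch between gains on cones.

If $\boldsymbol u^\mu$ is the input generated by $\mu$, the worst-case regret is
$$\mathcal R_T=\sup_{(x_0,\boldsymbol w)\text{ admissible}}\big[J_T(x_0,\boldsymbol u^\mu;\boldsymbol w)-J^\star_T(x_0;\boldsymbol w)\big].$$

**Definition 2.1** (Linear Regret). A policy has linear regret if there are $C_0,C_w\ge0$ with $\mathcal R_T\le C_0+C_wT$ for all $T\geq1$.

The closed loop is
$$x_{t+1}=F_t(x_t)+w_t,\qquad F_t(x)=A_tx+B_t\mu_t(x). \tag{2}$$
Let $\Phi(t,s)=F_{t-1}\circ\dots\circ F_s$, with $\Phi(s,s)$ the identity. For a homogeneous policy, put $\|\Phi(t,s)\|=\sup_{\|\xi\|=1}\|\Phi(t,s)(\xi)\|$. This quantity is finite and submultiplicative. For a linear policy, $\Phi$ is the state transition matrix.

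**Definition 2.2** (Asymptotic and Exponential Stability). Under a homogeneous policy, (2) is asymptotically stable if $\|\Phi(t,s)\|\to0$ as $t\to\infty$ for every $s\in\mathbb N$. It is uniformly exponentially stable if $\|\Phi(t,s)\|\le d\delta^{t-s}$ for some $d>0$, $\delta\in(0,1)$ and all $t\ge s$.

**Definition 2.3** (BIBS Stability). The loop (2) is BIBS stable if, for all $X,W>0$, the state is bounded uniformly over time and over admissible data. For a linear policy, set
$$\beta_t=\sum_{k=0}^t\|\Phi(t,k)\|,\qquad \mathcal B_T=\sum_{t=0}^T\beta_t^2 .$$
We call the loop *BIBS stable in the mean* if $\mathcal B_T=O(T)$.

For linear policies, BIBS stability is equivalent to $\sup_t\sum_{k=1}^t\|\Phi(t,k)\|<\infty$ (Callier and Desoer, 2012). Since $\|\Phi(t,0)\|\le\|\Phi(t,1)\|\|F_0\|$, this is the same as $\sup_t\beta_t<\infty$.

**Assumption 2.4** (Stage Costs). There are $\underline M,\overline M>0$ such that, for all $t,x,u$,
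$$\underline M\|x\|^2\le c_t(x,u)\le\overline M(\|x\|^2+\|u\|^2).$$

**Assumption 2.5** (Benchmark). There are $C_0^\star,C_w^\star\ge0$ such that $J_T^\star\le C_0^\star+C_w^\star T$ for all $T$ and all admissible data.

Assumption 2.4 is the cost assumption of Karapetyan et al. (2022), with the exponent two that they use throughout. Assumption 2.5 holds if some bounded sequence of gains makes the loop uniformly exponentially stable. It is the only consequence of stabilizability used in their proof. Some such condition is necessary, since for $B_t=0$ the zero policy can have zero regret on an unstable system.

Together, the assumptions show that every admissible closed-loop trajectory satisfies
$$\underline M\sum_{t=0}^T\|x_t\|^2\le\mathcal R_T+C_0^\star+C_w^\star T. \tag{3}$$

### 2.2 Relation to Hardy Inequalities

Point (a) requires one disturbance that makes many states large at once, although different times may call for different disturbances. For invertible linear $F_t$ and $x_0=0$ we have
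$$x_t=\Phi(t,0)\sum_{k=1}^t\Phi(k,0)^{-1}w_{k-1},$$
so the estimate needed is a discrete Hardy inequality with matrix weights. The preprint *Hardy's inequalities with matrix weights* (2026) characterizes the continuous $L^p\to L^q$ inequalities of this kind for all $p,q$. Our situation corresponds to $p=\infty$, $q=2$, and we claim no priority for the inequality as such.

The two lemmas below give a direct proof, with an explicit constant and without invertibility. They are used only for point (a). The first is a block form of the little Grothendieck inequality, also known as the $\pi/2$ theorem (Nesterov, 1998).

**Lemma 2.6.** *Let the matrix $G$ act on vectors $v=(v_0,\dots,v_T)$ with $v_k\in\mathbb R^n$, and let $S=\max\{\|Gv\|^2:\|v_k\|\le1\text{ for all }k\}$. There are $d_0,\dots,d_T\ge0$ with*
$$G^\top G\preceq\operatorname{diag}(d_0I,\dots,d_TI),\qquad\sum_kd_k\le\frac\pi2S.$$

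*Proof.* Minimize $\sum_kd_k$ subject to the matrix inequality. The dual semidefinite program maximizes $\operatorname{tr}(G\Sigma G^\top)$ over all $\Sigma\succeq0$ whose diagonal blocks have trace one. Both programs are strictly feasible, so their values are equal and attained.

Write an optimal $\Sigma$ as $UU^\top$. Each block row of $U$ has a singular value decomposition $U_k=\sum_i\sigma_{ki}a_{ki}b_{ki}^\top$ with $\sum_i\sigma_{ki}^2=1$. For a standard Gaussian vector $\zeta$, put
$$v_k=\sum_i\sigma_{ki}\operatorname{sign}(b_{ki}^\top\zeta)\,a_{ki}.$$
Then $\|v_k\|\le1$ and $\mathbb E[v\zeta^\top]=\sqrt{2/\pi}\,U$. The coordinates of $\zeta$ are orthonormal random variables, so Bessel's inequality gives
$$S\ge\mathbb E\|Gv\|^2\ge\|\mathbb E[Gv\zeta^\top]\|_F^2=\frac2\pi\operatorname{tr}(G\Sigma G^\top).\qquad\blacksquare$$

The second lemma is a time-varying counterpart of the bound of Boyd and Doyle (1987) on the peak gain by twice the sum of the Hankel singular values.

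**Lemma 2.7.** *Let $G=[G_{tk}]_{0\le t,k\le T}$ be block lower triangular. Suppose that for each $j$ the submatrix $\Gamma_j=[G_{tk}]_{t\ge j,\,k\le j}$ has rank at most $n$. Then, for all $f,g\in\mathbb R^{T+1}$ with positive entries,*
$$\sum_{k\le t}g_t\|G_{tk}\|f_k\le2n\|G\|\|f\|\|g\|.$$

*Proof.* Assume $\|f\|=\|g\|=1$. Partition $[0,1)$ into consecutive intervals $I_0,\dots,I_T$ of lengths $f_k^2$, and also into consecutive intervals $O_0,\dots,O_T$ of lengths $g_t^2$. For $r\in[0,2]$, let $m_r(t,k)$ be the length of $\{\theta\in I_k:r-\theta\in O_t\}$. Then
$$\int_0^2m_r(t,k)\,dr=g_t^2f_k^2,\qquad\sum_km_r(t,k)\le g_t^2,\qquad\sum_tm_r(t,k)\le f_k^2. \tag{4}$$
By the first relation, it suffices to show for each $r$ that
$$\sum_{k\le t}\frac{m_r(t,k)}{g_tf_k}\|G_{tk}\|\le n\|G\|. \tag{5}$$

Consider the pairs $(t,k)$ with $k\le t$ and $m_r(t,k)>0$. If there are none, (5) is trivial. Otherwise let $(\tau,j)$ be such a pair with the largest second entry. Any other such pair either has $k=j\le t$, or has $k<j$. In the latter case $t\ge\tau\ge j$, because $\theta\mapsto r-\theta$ reverses order. Hence all blocks contributing to (5) lie in $\Gamma_j$.

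Take a singular value decomposition $\Gamma_j=\sum_i\sigma_ia^i(b^i)^\top$. It has at most $n$ terms, and $\sigma_i\le\|G\|$. In terms of the blocks of the unit vectors $a^i,b^i$, we have $\|G_{tk}\|\le\sum_i\sigma_i\|a_t^i\|\|b_k^i\|$. With sums over $t\geq j$ and $k\leq j$, Cauchy–Schwarz and (4) give
$$\sum m_r(t,k)\frac{\|a^i_t\|}{g_t}\frac{\|b^i_k\|}{f_k}\le\Big(\sum m_r(t,k)\frac{\|a^i_t\|^2}{g_t^2}\Big)^{1/2}\Big(\sum m_r(t,k)\frac{\|b^i_k\|^2}{f_k^2}\Big)^{1/2}\le1.$$
Multiplying by $\sigma_i$ and summing over $i$ proves (5). $\blacksquare$

## 3. Main Results

We begin with a scalar family. It shows which conclusions cannot be drawn from linear regret, and it will later supply extremal examples.

**Example 3.1.** Take $x_{t+1}=u_t+w_t$ in $\mathbb R$, with $c_t(x,u)=x^2$ and $X=W=\underline M=1$. The benchmark plays $u_t=-w_t$, so $J_T^\star=x_0^2$ and $C_w^\star=0$.

Given $y_0=1$ and numbers $y_t>1$ for $t\ge1$, use the linear policy
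$$u_t=F_tx_t,\qquad F_t=\frac{y_{t+1}-1}{y_t}>0.$$
By induction $|x_t|\le y_t$, with equality when $x_0=1$ and $w_t\equiv1$. Therefore
$$\beta_t=y_t,\qquad\mathcal R_T=\sum_{t=1}^Ty_t^2,\qquad\Phi(T,0)=y_T\prod_{t=1}^T\Big(1-\frac1{y_t}\Big). \tag{6}$$

Now choose $y_{8^j+i}=2+i$ for $j\ge1$ and $0\le i\le2^j$, and $y_t=2$ at all other $t\ge1$. Then $0<F_t\le1$. The $j$th window contributes $O(8^j)$ to the regret, so $\mathcal R_T=O(T)$. However, $\beta_t$ is unbounded and $\Phi(8^j+2^j,8^j)=1$. Thus linear regret implies neither BIBS stability nor uniform exponential stability.

### 3.1 Linear Time-Varying Systems

The first theorem identifies the stability notion that matches linear regret.

**Theorem 3.2.** *Let Assumptions 2.4 and 2.5 hold, and let $\mu$ be a linear policy with $\|K_t\|\le\overline K$ for all $t$. Then, for every $T$,*
$$\frac{\underline M\min(X,W)^2}{2\pi n^2}\mathcal B_T-C_0^\star-C_w^\star T\;\le\;\mathcal R_T\;\le\;\overline M(1+\overline K^2)\max(X,W)^2\,\mathcal B_T.$$
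*In particular, $\mu$ has linear regret if and only if the closed loop is BIBS stable in the mean.*

*Proof.* The upper bound follows from $\|x_t\|\le\max(X,W)\beta_t$, Assumption 2.4 and $J_T^\star\ge0$.

For the lower bound, let $G$ be the block lower triangular matrix with $G_{tk}=\Phi(t,k)$. It maps $(x_0,w_0,\dots,w_{T-1})$ to $(x_0,\dots,x_T)$. Take $S$ and $d_k$ from Lemma 2.6. Since $G_{kk}=I$, we have $d_k\ge1$.

The matrix with blocks $\Phi(t,k)/\sqrt{d_k}$ has norm at most one. It meets the rank condition of Lemma 2.7, because $\Phi(t,k)=\Phi(t,j)\Phi(j,k)$ for $k\le j\le t$. Applying that lemma with $f_k=\sqrt{d_k}$ and $g_t=\beta_t$ gives
$$\mathcal B_T\le2n\sqrt{\pi S/2}\,\sqrt{\mathcal B_T},$$
that is, $\mathcal B_T\le2\pi n^2S$. By scaling, (3) gives $\underline M\min(X,W)^2S\le\mathcal R_T+C_0^\star+C_w^\star T$, which completes the proof. $\blacksquare$

The upper bound depends on the costs only through $\overline M$, so it is uniform over the class of costs in Assumption 2.4. In Theorem 3.2 of Karapetyan et al. (2022), the summability hypothesis can therefore be dropped and BIBS stability can be weakened to its averaged form.

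We now turn to the main theorem. It requires no linearity, invertibility or uniform bound on the closed-loop maps.

**Theorem 3.3.** *Let Assumptions 2.4 and 2.5 hold, let $\mu$ be a homogeneous policy, and fix $s\in\mathbb N$.*

*(i) Suppose $\mathcal R_T\le C_0+C_wT$ for all $T$, and put $\gamma=\sqrt{(C_w+C_w^\star)/(\underline MW^2)}$. Then $\gamma\ge1$ and*
$$\limsup_{T\to\infty}\|\Phi(T,s)\|^{1/T}\le1-\frac1\gamma .$$

*For the remaining parts, suppose that $\kappa>0$ and*
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\underline MW^2T^\alpha}\le\kappa. \tag{7}$$

*(ii) If $1<\alpha<3$, then*
$$\limsup_{T\to\infty}\frac{\log\|\Phi(T,s)\|}{T^{(3-\alpha)/2}}\le-\frac2{(3-\alpha)\sqrt{\alpha\kappa}} .$$

*(iii) If $\alpha=3$, then*
$$\limsup_{T\to\infty}\frac{\log\|\Phi(T,s)\|}{\log T}\le\frac32-\frac1{\sqrt{3\kappa}} .$$

*In particular, the closed loop is asymptotically stable whenever*
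$$\limsup_{T\to\infty}\frac{\mathcal R_T}{T^3}<\frac4{27}\,\underline MW^2 .$$

*Proof.* Since $\|\Phi(T,0)\|\le\|\Phi(T,1)\|\|\Phi(1,0)\|$, we may assume $s\ge1$. Let $E_T$ be the supremum of $\sum_{t=1}^T\|x_t\|^2$ over trajectories of (2) with $x_0=0$ and $\|w_t\|\le1$. By homogeneity and (3),
$$\underline MW^2E_T\le\mathcal R_T+C_0^\star+C_w^\star T. \tag{8}$$
Also $E_T\ge T$. Indeed, choosing $w_t$ as the unit vector along $F_t(x_t)$, or as any unit vector if $F_t(x_t)=0$, gives $\|x_{t+1}\|\ge1$.

*Step 1: an identity between free and forced motion.* We use a disturbance aligned with the free motion. This is a classical device for Perron-type theorems (Coppel, 1965; Massera and Schäffer, 1966), and Karapetyan et al. (2022) use a version with a fixed scale factor.

Fix $T>s$ and a unit vector $\xi$, and let $\xi_t=\Phi(t,s)(\xi)$. We seek an upper bound on $\|\xi_T\|$, so assume $\xi_T\neq0$. Then $\xi_t\ne0$ for $s\le t\le T$. Start from $x_0=0$ and set
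$$w_{t-1}=0\quad(1\le t<s),\qquad w_{t-1}=\xi_t/\|\xi_t\|\quad(s\le t\le T).$$
By homogeneity and induction,
$$x_t=\lambda_t\xi_t,\qquad\lambda_t=\sum_{k=s}^t\frac1{\|\xi_k\|}\qquad(s\le t\le T).$$
Put $y_t=\|x_t\|=\lambda_t\|\xi_t\|$. For $t>s$ we have $y_t>1$ and $\lambda_{t-1}/\lambda_t=1-1/y_t$. Since $\lambda_s=1$, it follows that
$$\|\xi_T\|=y_T\prod_{t=s+1}^T\Big(1-\frac1{y_t}\Big),\qquad\sum_{t=s+1}^Ny_t^2\le E_N\quad(s<N\le T). \tag{9}$$

*Step 2: linear regret.* By convexity of $z\mapsto z^{-1/2}$, the average of $1/y_t$ over $s<t\le T$ is at least $\sqrt{(T-s)/E_T}$. Apply the arithmetic–geometric mean inequality in (9) and take the supremum over $\xi$. This gives
$$\|\Phi(T,s)\|\le\sqrt{E_T}\left(1-\sqrt{\frac{T-s}{E_T}}\right)^{T-s}.$$
In case (i), inequality (8) yields $1\le\limsup E_T/T\le\gamma^2$. Taking $T$th roots proves (i).

*Step 3: superlinear regret.* To obtain the optimal constants we use the constraints in (9) for all $N$ together. Fix $\kappa'>\kappa$. By (7), (8) and $\alpha>1$, there is $b_0\ge0$ with $E_N\le b_0+\kappa'N^\alpha$ for all $N$. Set
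$$g_t=\alpha\kappa't^{\alpha-1},\qquad b=b_0+\sum_{t=1}^sg_t.$$
Since $\sum_{t=1}^Ng_t\ge\kappa'N^\alpha$, we have
$$D_N:=\sum_{t=s+1}^N(y_t^2-g_t)\le b\qquad(s<N\le T).$$

The tangent to $z\mapsto z^{-1/2}$ at $g_t$ gives
$$\frac1{y_t}\ge g_t^{-1/2}-\frac{\omega_t}2(y_t^2-g_t),\qquad\omega_t=g_t^{-3/2}.$$
The weights $\omega_t$ are positive and decreasing. As in the usual proof of the majorization inequality, summation by parts yields
$$\sum_{t=s+1}^T\omega_t(y_t^2-g_t)=\omega_TD_T+\sum_{t=s+1}^{T-1}(\omega_t-\omega_{t+1})D_t\le\omega_{s+1}b.$$
Now use $y_T\le\sqrt{E_T}$ and $\log(1-1/y_t)\le-1/y_t$ in (9). The resulting bound does not depend on $\xi$, so
$$\log\|\Phi(T,s)\|\le\frac12\log(b_0+\kappa'T^\alpha)-\frac1{\sqrt{\alpha\kappa'}}\sum_{t=s+1}^Tt^{(1-\alpha)/2}+\frac{\omega_{s+1}b}2 .$$

The sum is asymptotic to $\frac2{3-\alpha}T^{(3-\alpha)/2}$ if $\alpha<3$, and to $\log T$ if $\alpha=3$. Letting $T\to\infty$ and then $\kappa'\downarrow\kappa$ proves (ii) and (iii). The bound in (iii) is negative exactly when $\kappa<4/27$, which gives the last assertion. $\blacksquare$

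None of these constants can be improved, even for scalar linear policies with bounded gains and an invertible closed loop.

**Theorem 3.4.** *Consider the system and costs of Example 3.1. For every $\gamma>1$ in part (i) of Theorem 3.3, and for all $\alpha,\kappa$ in parts (ii) and (iii), there is a linear policy with bounded gains and $F_t>0$ that satisfies the hypothesis and attains equality in the conclusion. Moreover, for every $\kappa\ge4/27$ there is such a policy with*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{T^3}=\kappa\qquad\text{and}\qquad\sup_T\Phi(T,0)=\infty .$$

*Proof.* Since $\Phi(T,s)=\Phi(T,0)/\Phi(s,0)$, it suffices to treat $s=0$.

For (i), take $F_t=1-1/\gamma$. Then $|x_t|\le\gamma$, so $\mathcal R_T\le\gamma^2T$, while $\Phi(T,0)=(1-1/\gamma)^T$.

For (ii), take $y_t=2+\sqrt{\alpha\kappa}\,t^{(\alpha-1)/2}$ for $t\ge1$. Then $F_t\to1$, and (6) gives $\mathcal R_T\sim\kappa T^\alpha$ and
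$$\log\Phi(T,0)\sim-\sum_{t=1}^T\frac1{y_t}\sim-\frac{2\,T^{(3-\alpha)/2}}{(3-\alpha)\sqrt{\alpha\kappa}} .$$

For (iii), we add rare peaks that do not affect the leading term of the regret. Put $a=\sqrt{3\kappa}$, $\eta_t=(\log(t+2))^{-1/2}$ and $h_j=2^{3j/2}/j$. For $t\ge1$ define
$$z_t=\sum_{j\ge1:\ 2^j\ge t}h_j\,2^{\,t-2^j},\qquad y_t=2+at(1+\eta_t)+z_t .$$
We have $z_{t+1}\le2z_t$ and hence $y_{t+1}\le2y_t$. Thus $0<F_t\le2$ for $t\ge1$.

By Minkowski's inequality,
$$\Big(\sum_{t=1}^Tz_t^2\Big)^{1/2}\le2\sum_{j:\,2^j\le2T}h_j+2\sum_{j:\,2^j>2T}h_j2^{-2^{j-1}}=O\Big(\frac{T^{3/2}}{\log T}\Big).$$
Since $\eta_t\to0$, it follows that $\mathcal R_T/T^3\to a^2/3=\kappa$.

For $1\le t\le T$ we have $\eta_T\le\eta_t<1$, so $1/y_t\le(1-\eta_T/2)/(at)$. Therefore
$$\sum_{t=1}^T\frac1{y_t}\le\frac{\log T}a-\frac{\sqrt{\log T}}{2a}+O(1).$$
Also $\log(1-1/y)\ge-1/y-1/y^2$ for $y\ge2$, and $\sum_ty_t^{-2}<\infty$. At $T=2^j$ we have $y_T\ge T^{3/2}/j$, so (6) gives
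$$\log\Phi(T,0)\ge\Big(\frac32-\frac1a\Big)\log T+\frac{\sqrt{\log T}}{2a}-\log\log T-O(1).$$
This proves equality in (iii). If $\kappa\ge4/27$, then $a\ge2/3$ and the right-hand side tends to infinity. $\blacksquare$

**Remark 3.1.** Homogeneity cannot simply be omitted from Theorem 3.3. On the system of Example 3.1, the policy $u_t=\tanh(2x_t)$ has linear regret and makes the origin unstable.

Standard feedback and output injection arguments (Anderson and Moore, 1981) extend the result to controllers with memory and to costs that see only part of the state. Consider a linear controller with a finite-dimensional internal state initialized at zero. Write its closed loop as
$$z_{t+1}=\mathsf F_tz_t+\mathsf Ew_t,\qquad z_0=\mathsf Ex_0,\qquad\mathsf E=\begin{bmatrix}I\\0\end{bmatrix},$$
and define $\mathcal R_T$ as before.

**Corollary 3.5.** *Let Assumption 2.5 hold. Suppose the costs are nonnegative and satisfy $c_t(x_t,u_t)\ge\|\mathsf C_tz_t\|^2$ along closed-loop trajectories, for some matrices $\mathsf C_t$. Suppose there are bounded matrix sequences $L_t,N_t$ such that $\mathsf F_t-\mathsf EL_t$ and $\mathsf F_t-N_t\mathsf C_t$ are uniformly exponentially stable. If $\mathcal R_T=o(T^3)$, then $z_{t+1}=\mathsf F_tz_t$ is asymptotically stable. If the regret is linear, its solutions decay exponentially from every initial time.*

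*Proof.* Let $\|v_t\|\le1$, and define
$$\tilde z_{t+1}=\mathsf F_t\tilde z_t+v_t,\qquad e_{t+1}=(\mathsf F_t-\mathsf EL_t)e_t+v_t,\qquad\tilde z_0=e_0=0.$$
All bounds below are uniform in $v$. The sequence $e_t$ is bounded, and $z=\tilde z-e$ is the closed-loop response from zero to the bounded disturbance $w_t=L_te_t$. After scaling this disturbance to be admissible, Assumption 2.5 gives $\sum_{t\le T}\|\mathsf C_tz_t\|^2=O(\mathcal R_T+T)$.

Next write
$$z_{t+1}=(\mathsf F_t-N_t\mathsf C_t)z_t+N_t\mathsf C_tz_t+\mathsf Ew_t.$$
Young's convolution inequality gives $\sum_{t\le T}\|z_t\|^2=O(\mathcal R_T+T)$, and the same bound follows for $\tilde z$. Thus $E_T=O(\mathcal R_T+T)$ for the system driven by $v$. The proof of Theorem 3.3 uses the regret only through the growth of $E_T$, so both conclusions follow. $\blacksquare$

### 3.2 Linear Time-Invariant Systems

Now let
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=\mu(x_t), \tag{10}$$
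with $(A,B)$ stabilizable. Under Assumption 2.4, Assumption 2.5 then holds for all $X,W$.

For a linear policy whose closed-loop matrix has spectral radius at least one, $\beta_t\ge t+1$. By Theorem 3.2, the regret of a stationary linear policy is therefore either $O(T)$ or $\Omega(T^3)$. A gap persists for arbitrary stationary policies, but its size depends on the dimension.

Time-averaged bounds have been used to characterize input-to-state stability by Angeli and Nešić (2001). Condition (iii) below allows the time averages to diverge.

**Theorem 3.6.** *Let $(A,B)$ be stabilizable, let Assumption 2.4 hold, and let $\mu:\mathbb R^n\to\mathbb R^m$ be any map that is bounded on bounded sets. The following are equivalent.*

*(i) The closed loop (10) is BIBS stable.*

*(ii) For all $X,W>0$, the policy has linear regret.*

*(iii) For all $X,W>0$, $\ \liminf_{T\to\infty}\mathcal R_T/T^{1+2/n}=0$.*

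*Proof.* Under (i), the states, inputs and stage costs are uniformly bounded, which gives (ii). Clearly (ii) implies (iii).

Assume (iii) and fix $X,W$. Let $S_N$ be the supremum of $\sum_{t=0}^N\|x_t\|^2$ over trajectories with $\|x_0\|\le X$ and $\|w_t\|\le W+1$. By (3) and (iii), applied with $W+1$,
$$\liminf_{N\to\infty}S_N/N^{1+2/n}=0. \tag{11}$$

Tile $\mathbb R^n$ with a grid of half-open cubes of diameter one. A ball of radius $r\ge1$ meets at most $(4\sqrt n\,r)^n$ of them. Take $r=(N/2)^{1/n}/(4\sqrt n)$, with $N$ large enough that $r\ge1$. Among any $N$ points in distinct cubes, at least $N/2$ have norm greater than $r$. Their squared norms therefore sum to at least $(N/2)^{1+2/n}/(16n)$. By (11), we can fix such an $N$ with
$$S_N<\frac{(N/2)^{1+2/n}}{16n}. \tag{12}$$

Consider any trajectory $x_0,\dots,x_T$ that is admissible for $X,W$. We erase its loops at the level of cubes. Put $t_0=0$. Given $t_j<T$, let $t_{j+1}$ be the last time in $[t_j+1,T]$ at which the trajectory lies in the cube containing $x_{t_j+1}$. The procedure ends with $t_\ell=T$ for some $\ell$.

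The points $x_{t_1},\dots,x_{t_\ell}$ lie in distinct cubes, since each is the last visit to its cube. Moreover,
$$x_{t_{j+1}}=Ax_{t_j}+B\mu(x_{t_j})+\big[w_{t_j}+x_{t_{j+1}}-x_{t_j+1}\big],$$
and the bracket has norm at most $W+1$. Because the loop is time-invariant, $x_{t_0},\dots,x_{t_\ell}$ is a trajectory admissible for $X,W+1$.

If $\ell\ge N$, its first $N$ steps contradict (12). Hence $\ell<N$, and so $\|x_T\|^2\le S_N$. This bound depends neither on $T$ nor on the trajectory, which proves (i). $\blacksquare$

For linear policies, (i) is the same as asymptotic stability, so Theorem 3.6 contains the LTI equivalence of Karapetyan et al. (2022). For nonlinear policies, Remark 3.1 shows that (i) cannot be replaced by asymptotic stability. The next result shows that the growth order in (iii) is exact.

**Theorem 3.7.** *Let $n\ge1$, $A=0$ and $B=I$, and let Assumption 2.4 hold. There is a smooth stationary policy, vanishing near the origin, such that $\mathcal R_T=O(T^{1+2/n})$ for all $X,W>0$, while some undisturbed trajectory tends to infinity.*

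*Proof.* The policy leads the state through a set of points that fills an orthant at a positive density. Increasingly wide gaps in this set prevent a bounded disturbance from taking long shortcuts.

For $i\in\mathbb N$, let $q(i)=\sum_{l\ge0}\lfloor i/2^l\rfloor$. This function is strictly increasing and satisfies $i\le q(i)\le2i$. Also $q(i)-q(i-1)\ge j+1$ whenever $i$ is a positive multiple of $2^j$.

Let $Z:\mathbb N^n\to\mathbb N$ be the bijection that interleaves the binary digits of the coordinates (Morton, 1966). It is increasing in each coordinate. It maps each dyadic cube of side $2^j$ onto $2^{nj}$ consecutive integers, and it maps $\{0,\dots,2^j-1\}^n$ onto $\{0,\dots,2^{nj}-1\}$.

For $k=Z(i_1,\dots,i_n)$, put $p_k=(q(i_1),\dots,q(i_n))$. These are distinct nonnegative integer points, and $p_0=0$. Since $\max_li_l\le2k^{1/n}$,
$$\|p_k\|\le4\sqrt n\,k^{1/n}. \tag{13}$$

We claim that, for $j\in\mathbb N$,
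$$p_{k'}\le p_k+j(1,\dots,1)\ \text{ coordinatewise}\quad\Longrightarrow\quad k'<k+2^{nj}. \tag{14}$$
Write $k=Z(\boldsymbol i)$ and $k'=Z(\boldsymbol i')$. The jumps of $q$ force each $i'_l$ to be smaller than the first multiple of $2^j$ exceeding $i_l$. Thus $\boldsymbol i'$ is coordinatewise at most the top corner of the dyadic cube of side $2^j$ containing $\boldsymbol i$. The properties of $Z$ now give (14).

Choose a smooth $\psi:\mathbb R^n\to[0,1]$ with $\psi(0)=1$, supported in the ball of radius $1/3$. Define
$$\mu(x)=\sum_{k\ge1}\psi(x-p_k)\,p_{k+1}.$$
The supports are disjoint and locally finite, so $\mu$ is smooth, and it vanishes near the origin. The undisturbed trajectory from $p_1$ is $x_t=p_{t+1}$, which tends to infinity.

Fix $X,W$ and let $j=\lceil W+1/3\rceil$. Along an admissible trajectory, put $k_t=k+1$ if $\|x_t-p_k\|\le1/3$ for some $k\ge1$, and $k_t=0$ otherwise. Then $u_t=\theta_tp_{k_t}$ with $\theta_t\in[0,1]$, and $k_0$ is bounded in terms of $X$.

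If $x_{t+1}=u_t+w_t$ lies within $1/3$ of $p_{k'}$, then $p_{k'}\le p_{k_t}+j(1,\dots,1)$. By (14), we get $k_{t+1}\le k_t+2^{nj}$ in all cases. Hence (13) gives $\|u_t\|+\|x_t\|=O((1+t)^{1/n})$, uniformly over admissible data. The cost, and therefore the regret, is $O(T^{1+2/n})$. $\blacksquare$

## 4. Numerical Example

We illustrate Theorem 3.3 with three policies for the system of Example 3.1. All entries below follow in closed form from (6).

| $F_t$ | $y_t$ | $\mathcal R_{100}$ | Leading term of $\mathcal R_T$ | $\Phi(T,0)$ |
|---|---|---|---|---|
| $1/2$ | $2-2^{-t}$ | $\approx396.3$ | $4T$ | $2^{-T}$ |
| $(t+1)/(t+2)$ | $1+t/2$ | $89\,737.5$ | $T^3/12$ | $1/(T+1)$ |
| $1$ | $1+t$ | $348\,550$ | $T^3/3$ | $1$ |

For the first policy, $\gamma=2$, and part (i) recovers the exact rate $1/2$. The second policy has cubic regret, so a criterion based on linear regret says nothing about it. Since $1/12<4/27$, part (iii) certifies that it is asymptotically stabilizing.

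The third loop is an integrator, and its constant $1/3$ might suggest itself as the threshold. Theorem 3.4 shows otherwise: a loop with unbounded free motion can have, asymptotically, only $4/9$ of the integrator's regret.

## 5. Conclusions

For costs with quadratic bounds and a benchmark of at most linear cost, we have found the growth of regret at which it stops certifying stability. For homogeneous time-varying state feedback, the threshold for asymptotic stability is $\frac4{27}\underline MW^2T^3$, and smaller power-law bounds yield decay rates with optimal constants. For locally bounded stationary feedback on LTI systems, the threshold for BIBS stability has order $T^{1+2/n}$. For linear feedback with bounded gains, linear regret is exactly BIBS stability in the mean. Nonlinear controllers with memory, which include most adaptive schemes, are not covered by these results.
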